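\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Asynchrony begets tunneling: the long-run distribution of the
asynchronous stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asynchronous stochastic gradient descent (ASGD) is commonly regarded as a form of momentum SGD.
We show that on non-convex losses the two methods behave differently in the long run. For geometric
staleness and dominant isotropic gradient noise, we identify the low-temperature exponents of the
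stationary distribution and of the escape times of the discrete algorithm. In every dimension,
staleness strictly lowers the cost of escaping from every local minimum. This cost is at most the
exponent of quantum tunneling through the barrier, and the cost of leaving a ball depends on the
steepness of the loss at most logarithmically. We compute the exponents of the stationary
distribution explicitly for weak staleness in every dimension, and for strong staleness in dimension
one. In the latter case ASGD selects a minimum by the width of its well, and any local minimum can be
made the selected one by a change of coordinates.
\end{abstract}

\section{Introduction}

We study the minimization of a smooth non-convex loss $f:\R^d\to\R$ by the asynchronous stochastic
gradient descent (ASGD),
\begin{equation}\label{ASGD}
x_{k+1}=x_k-\eta\bigl(\nabla f(x_{k-\tau_k})+\sigma\xi_k\bigr).
\end{equation}
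Here $\eta$ is the step size, $\sigma\xi_k$ is the gradient noise, and the staleness $\tau_k$ is
geometric with parameter $\mu$. When $f$ has several local minima, two basic questions are how long
the iterates stay in each well and where they spend most of their time.

For the diffusion models of SGD and of momentum SGD the answers are classical. With the temperature
$\eps=\eta\sigma^2/2$, a barrier of height $h$ is crossed in time about $e^{h/\eps}$, and the
stationary density is proportional to $e^{-f/\eps}$. Momentum changes neither exponent. If asynchrony
were only a form of momentum, the same answers would hold for ASGD. We prove that they do not, and we
describe what replaces them.

\subsection{Related Work}

Mitliagkas et al.\ \cite{MZHR} observed that geometric staleness acts in expectation as momentum. An,
Lu and Ying \cite{ALY}, building on \cite{LTE}, derived a stochastic modified equation (SME) for ASGD.
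For quadratic losses they showed that it has the same temperature as the SME of momentum SGD. For
general losses they found an equation in which the noise acts on the position. They pointed out that
its invariant measure is unknown, even for a constant noise covariance, and raised the question of
ergodicity. That equation is our starting point. Later work on the long-time effect of staleness
includes linear stability analyses at a single minimum \cite{GSHS,YCP} and convergence bounds for
Langevin sampling with delayed gradients \cite{KCA}.

The closest result for stochastic gradient methods is due to Azizian et al.\ \cite{AIMM}. They obtain
the long-run distribution of SGD without delays, for general noise, from the theory of Freidlin and
Wentzell \cite{FW}. Our Theorem~\ref{thm:law} follows the same scheme. Exit-time asymptotics for delay
equations, in variational form, are proved in \cite{Lip}. In physics, corrections to activation
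energies for short delays were computed perturbatively in \cite{DS,SBCD}. The one-dimensional case of
the integral in our Theorem~\ref{thm:weak} appears, with the opposite sign, in the expansion of Bray
and McKane for colored noise \cite{BM}. Our analysis of strong staleness uses averaging over energy
levels, an idea of Kramers \cite{Kr} developed in \cite{FW}.

A preference of SGD for wide minima has been explained by heavy-tailed noise \cite{SSG} and by
state-dependent noise \cite{MZLU}. In our setting the gradient noise has neither property. Quantum
tunneling is governed by the Agmon distance, whose geodesics are Newtonian motions in the inverted
potential, called instantons \cite{Simon}. Tunneling has been proposed as a source of quantum speedups
over SGD \cite{LSL}, and \cite{Shen} relates it to classical optimization through instantons. We use
an instanton as a trial path for ASGD itself.

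\subsection{Our Contributions}

The effect of staleness is measured by $\theta=\eta/(1-\mu)$. In the queuing model of \cite{MZHR} this
is the step size times the number of workers. Let $L$ be the Lipschitz constant of $\nabla f$.

In Section~2 we show that ASGD escapes from a local minimum $a$ in time about $e^{V_\theta(a)/\eps}$,
and spends a fraction about $e^{-U_\theta(a)/\eps}$ of its time at $a$. Both exponents come from one
action functional, which is that of momentum SGD composed with a low-pass filter.

Section~3 bounds the escape cost in every dimension. If the barrier around $a$ has height $h$, then
\[
\frac{h}{1+\theta L}\le V_\theta(a)<h,\qquad
V_\theta(a)\le\frac1{\sqrt\theta}\int\sqrt{2(f-f(a))_+}\,|dx|,
\]
where the integral is taken along any curve from $a$ to another point that is at least as low. The
last expression is the exponent of quantum tunneling. Moreover, $V_\theta(a)$ is of exact order
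$1/(1+\theta)$, and leaving a ball of radius $r$ costs at most $Cr^2\theta^{-1}\log(2+\theta L)$ with
an absolute constant $C$.

Section~4 computes $U_\theta$. For small $\theta$, in every dimension, it equals $f-\min f$ plus an
explicit sharpness penalty of order $\theta^2$. For large $\theta$ and $d=1$, ASGD selects the minimum
that maximizes $\int dE/\Lambda(E)$, where $\Lambda(E)$ is an average of $f''$ over the well filled to
level $E$. This quantity is a squared length, and it does not change when $f$ is multiplied by a
positive constant.

\section{The long-run distribution of ASGD}

\begin{assump}\label{as:f}
The loss $f$ is smooth, $\nabla f$ is bounded, $|\nabla^2f|\le L$ in operator norm, and
$\liminf_{|x|\to\infty}x\cdot\nabla f(x)/|x|>0$. The critical points are non-degenerate, so they form
a finite set $\cC$. There are at least two local minima. The critical points that are not local
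minima have pairwise distinct values.
\end{assump}

\begin{assump}\label{as:noise}
The variables $\tau_k,\xi_k$ are all independent, and $\PP(\tau_k=l)=(1-\mu)\mu^l$ for $l\ge0$. The
$\xi_k$ have a fixed common law with mean zero, identity covariance and a finite exponential moment.
The past $(x_k)_{k\le0}$ is arbitrary.
\end{assump}

These assumptions hold throughout. We fix $\theta=\eta/(1-\mu)$ and consider the limit
\begin{equation}\label{limit}
\eps=\eta\sigma^2/2\to0,\qquad\sigma\to\infty,
\end{equation}
at arbitrary relative rates. The second condition says that the gradient noise dominates the noise
produced by the random choice of $\tau_k$. It is the regime in which the covariance in the SME of
\cite{ALY} becomes constant. Since the rates are arbitrary, the results apply to a fixed large
$\sigma$ and all small $\eta$, with an error in the exponents that vanishes as $\sigma$ grows. Limits
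in $\theta$ are always taken after \eqref{limit}.

\subsection{The action}

Following \cite{ALY}, introduce the expected gradient
$g_k=\sum_{l\ge0}(1-\mu)\mu^l\nabla f(x_{k-l})$, and put $z_k=(x_k,g_k)$. Then
\begin{equation}\label{xg}
x_{k+1}=x_k-\eta g_k+\eta(\zeta_k-\sigma\xi_k),\qquad
g_{k+1}=g_k+\frac\eta\theta\bigl(\nabla f(x_{k+1})-g_k\bigr),
\end{equation}
where $\zeta_k=g_k-\nabla f(x_{k-\tau_k})$ is a bounded martingale difference. In the time $t=k\eta$,
this leads to the following controlled system and action:
\begin{equation}\label{control}
\dot X=-G+u,\qquad\theta\dot G=\nabla f(X)-G,\qquad I_\theta=\frac14\int|u|^2\,dt.
\end{equation}
The \emph{free flow} $u=0$ is the heavy ball equation $\theta\ddot X+\dot X+\nabla f(X)=0$. It
dissipates the energy $H=f(X)+\theta|G|^2/2$ at the rate $|\dot X|^2$. Its equilibria $(c,0)$,
$c\in\cC$, are hyperbolic. Hence every free trajectory converges exponentially to one of them, and a
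bounded complete trajectory does so in both time directions.

Write $\|\cdot\|$ for the norm of $L^2(\R)$, and let
\[
K\phi(t)=\frac1\theta\int_{-\infty}^te^{-(t-t')/\theta}\phi(t')\,dt'.
\]
This operator has the Fourier multiplier $(1+i\theta\omega)^{-1}$. Thus $K$ and
$1-K=\theta K\partial_t$ are causal contractions of $L^2$. A \emph{path from $c$ to $c'$} is a
continuous curve $X:\R\to\R^d$ with $X-c\in H^1(-\infty,0)$ and $X-c'\in H^1(0,\infty)$. Along it we
take $G=K\nabla f(X)$, so that
\begin{equation}\label{key}
I_\theta(X)=\frac14\bigl\|\dot X+K\nabla f(X)\bigr\|^2
=\frac14\bigl\|K\bigl(\theta\ddot X+\dot X+\nabla f(X)\bigr)\bigr\|^2,
\end{equation}
with $\ddot X$ understood as a distribution.

Without the factor $K$, the last expression is the action of the momentum equation
$\theta\ddot X+\dot X+\nabla f(X)=\sqrt{2\eps}\,\dot B$, whose stationary density in $X$ is
proportional to $e^{-f/\eps}$. The two methods therefore have the same free flow, but rapidly varying
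forces are much cheaper for ASGD.

Let $V_\theta(c,c')$ be the infimum of $I_\theta$ over paths from $c$ to $c'$. Let
$B_c\subset\R^{2d}$ be the open ball of a small radius $\rho$ around $(c,0)$. The next two lemmas are
proved in Appendix~A.

\begin{lemma}\label{lem:glue}
(a) If a trajectory of \eqref{control} with action $I$ joins $\overline B_c$ to $\overline B_{c'}$,
then $\sqrt{V_\theta(c,c')}\le\sqrt I+C\rho$, where $C$ depends only on $\theta$ and $L$.

(b) Let $\delta>0$. If $\rho$ is small enough and then $T$ is large enough, every point of
$\overline B_c$ can be steered into $B_{c'}$ at time $T$ with action at most $V_\theta(c,c')+\delta$.

In particular, $V_\theta$ satisfies the triangle inequality.
\end{lemma}

\begin{lemma}\label{lem:ldp}
Let $z(t)$ be the linear interpolation of $z(k\eta)=z_k$. Take any sequence of parameters satisfying
\eqref{limit}, and any pasts for which $z_0$ converges. Then $z(\cdot)$ satisfies a large deviation
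principle in $C([0,T];\R^{2d})$ with speed $1/\eps$. The good rate function is the action
\eqref{control} of trajectories starting at $\lim z_0$.
\end{lemma}

Because the pasts are arbitrary, the resulting bounds are uniform over all pasts with $z_0$ in a
compact set.

\subsection{Stationary distribution and escape times}

Consider spanning trees on the vertex set $\cC$ with all edges directed toward a root, and define
\begin{equation}\label{tree}
Q_\theta(c)=\min_{\text{trees with root }c}\ \sum_{c_1\to c_2}V_\theta(c_1,c_2),
\qquad U_\theta=Q_\theta-\min_{\cC}Q_\theta .
\end{equation}
For a local minimum $a$, let $V_\theta(a)=\min_{c\ne a}V_\theta(a,c)$. Let $V^r_\theta(a)$ be the
infimum of the action needed to go from $a$, at time $-\infty$, to the set $\{|x-a|>r\}$.

\begin{theorem}\label{thm:law}
(a) ASGD has a stationary distribution. It is unique if $\xi_k$ has an everywhere positive density.

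Fix $\delta>0$ and a sufficiently small $\rho$. The following hold once $\eps+1/\sigma$ is small
enough.

(b) Every stationary law $\pi$ of $z_k$ satisfies $\pi(\bigcup_cB_c)\ge1-\delta$ and
\[
\bigl|\eps\log\pi(B_c)+U_\theta(c)\bigr|\le\delta\qquad\text{for all }c\in\cC.
\]

(c) Let $z_0\in B_a$, where $a$ is a local minimum, and let $N$ be the first step with
$z_N\in\bigcup_{c\ne a}B_c$. With probability at least $1-\delta$,
\[
\bigl|\eps\log(\eta N)-V_\theta(a)\bigr|\le\delta .
\]
If $\{|x-a|\le r\}$ is a fixed ball containing no other critical point, the first step $N_r$ at which
$x_k$ leaves it satisfies $\eps\log(\eta N_r)\le V_\theta^r(a)+\delta$ with probability at least
$1-\delta$.
\end{theorem}

\begin{proof}
(a) The iterate $x_k$ together with the sequence of past gradients is a Feller chain on the product of
$\R^d$ and a compact space. The point $y_k=x_k-\theta\mu g_{k-1}$ is within a bounded distance of
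$x_k$, and \eqref{xg} gives $y_{k+1}=y_k-\eta\nabla f(x_k)+\eta(\zeta_k-\sigma\xi_k)$. Hence, with
$\kappa,C>0$ depending only on $f$ and $\theta$,
\[
\E\bigl[|y_{k+1}|^2\mid\text{past}\bigr]\le|y_k|^2-\eta\bigl(\kappa|x_k|-C(1+\eps)\bigr).
\]
The Krylov--Bogolyubov argument gives an invariant measure, and every invariant measure satisfies
$\E|x_k|\le C(1+\eps)/\kappa$.

If the noise has a positive density, two copies with arbitrary pasts can be coupled so that they have
the same $x_1$ with positive probability. Give them the same $\tau_k,\xi_k$ afterwards. They then agree
forever on the event $\{\tau_k<k\text{ for all }k\ge1\}$, which has probability
$\prod_{k\ge1}(1-\mu^k)>0$. Any two ergodic invariant measures thus have the same time averages, and
they coincide.

(b) Put $B=\bigcup_cB_c$. The laws $\pi$ are tight by the moment bound. By Lemma~\ref{lem:ldp}, each
weak limit is invariant under the free flow, so it is carried by the equilibria. Thus $\pi(B)\to1$.

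Take $T\ge1$ as in Lemma~\ref{lem:glue}(b). We round it to a multiple of $\eta$, which does not affect
the large deviation bounds. Let $\nu$ be the first $j\ge1$ with $z(jT)\in B$. We claim that for every
$R$ there is $n$ such that, uniformly over pasts with $z_0\in B$,
\begin{equation}\label{return}
\PP(\nu>n)\le e^{-R/\eps}.
\end{equation}
Along \eqref{control}, $G$ is bounded and $Y=X-\theta G$ solves $\dot Y=u-\nabla f(X)$. For large
$|Y|$ this gives $\frac d{dt}|Y|\le|u|-\kappa'\le|u|^2/(4\kappa')$ with some $\kappa'>0$. So
trajectories from $\overline B$ with action at most $R+1$ remain in a compact set. Each free trajectory
is eventually in $B$. By compactness, there are $n_0$ and $\alpha>0$ such that a trajectory from this
compact set needs action at least $\alpha$ to avoid $B$ at the times $T,\dots,n_0T$. Avoiding $B$ at
the times $T,\dots,nT$ therefore costs at least $R+1$ for large $n$. Lemma~\ref{lem:ldp} now gives
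\eqref{return}.

Let $\delta'\in(0,1/4)$ be small and $R>\max V_\theta+1$. For $c'\ne c$, small $\rho$, and uniformly
over pasts with $z_0\in B_c$,
\begin{equation}\label{cycle}
e^{-(V_\theta(c,c')+\delta')/\eps}\le\PP\bigl(z(\nu T)\in B_{c'}\bigr)
\le\PP\bigl(z\text{ visits }B_{c'}\text{ by time }\nu T\bigr)
\le e^{-(V_\theta(c,c')-\delta')/\eps}.
\end{equation}
The lower bound follows from Lemmas~\ref{lem:glue}(b) and~\ref{lem:ldp} applied to the event
$z(T)\in B_{c'}$. The upper bound follows from \eqref{return} and Lemmas~\ref{lem:glue}(a)
and~\ref{lem:ldp} on $[0,nT]$.

For the stationary process, let $P(c,c')=\PP(z(\nu T)\in B_{c'}\mid z_0\in B_c)$. All $\pi(B_c)$ are
positive, since $\pi(B)>0$ and each ball can be reached from any other at time $T$. A first-return map
preserves the restricted measure, so $\sum_c\pi(B_c)P(c,c')=\pi(B_{c'})$. The Markov chain tree
theorem \cite[Ch.~6, Lemma 3.1]{FW} says that the invariant vector of an irreducible stochastic matrix
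is proportional, at $c$, to the sum of $\prod_{c_1\to c_2}P(c_1,c_2)$ over trees with root $c$.
Inserting \eqref{cycle} proves (b).

(c) Cut the trajectory at its successive returns to $B$ at multiples of $T$. Before step $N$, every
cycle starts in $B_a$. By \eqref{cycle}, its conditional probability of reaching another ball is
$e^{-(V_\theta(a)+O(\delta'))/\eps}$, where $V_\theta(a)>0$ by Theorem~\ref{thm:escape}(i) below. With
high probability the number of cycles is therefore $e^{(V_\theta(a)+O(\delta'))/\eps}$. By
\eqref{return} and a union bound, all of them last between $T$ and $nT$. This proves the estimate for
$N$. For $N_r$, take also $R>V_\theta^r(a)+1$. The construction in Lemma~\ref{lem:glue}(b) shows that
each cycle leaves the ball with probability at least $e^{-(V_\theta^r(a)+\delta')/\eps}$, and the same
argument applies.
\end{proof}

We record three facts for later use. The identity $\sum_c\pi(B_c)P(c,c')=\pi(B_{c'})$ gives
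\begin{equation}\label{lip}
U_\theta(c')\le U_\theta(c)+V_\theta(c,c').
\end{equation}
It also says that the fluxes into and out of a nonempty proper subset $\cS\subset\cC$ are equal, so
\begin{equation}\label{flux}
\min_{c\in\cS,\,c'\notin\cS}\bigl[U_\theta(c)+V_\theta(c,c')\bigr]
=\min_{c\in\cS,\,c'\notin\cS}\bigl[U_\theta(c')+V_\theta(c',c)\bigr].
\end{equation}
Finally, if $U$ is obtained from any matrix $V$ by \eqref{tree}, then
\begin{equation}\label{sym}
\Phi(c)+V(c,c')=\Phi(c')+V(c',c)\ \text{ for all }c,c'
\quad\Longrightarrow\quad U=\Phi-\min\Phi .
\end{equation}
Indeed, moving the root of a tree from $c$ to $c'$ changes its weight by $\Phi(c')-\Phi(c)$.

Theorem~\ref{thm:law} also holds for the diffusion obtained by putting $u=\sqrt{2\eps}\,\dot B$ in
\eqref{control}. With $Y=-\sqrt\theta\,G$ and time divided by $\sqrt\theta$, this is the nonlinear SME
of \cite{ALY} with covariance $\sigma^2I$. Schilder's theorem replaces Lemma~\ref{lem:ldp}, and
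$|X-\theta G|^2$ is the Lyapunov function. For uniqueness, two solutions can be given the same position
for all $t\ge1$ by a change of drift that is bounded in $L^2(0,\infty)$, by \eqref{stab}. Girsanov's
theorem then shows that all ergodic invariant measures have the same time averages.

\section{Escape from a local minimum}

Let $a$ be a local minimum. Its \emph{barrier} $h$ is the largest number such that the component $D$
of $\{f<f(a)+h\}$ containing $a$ has no other critical point. The boundary of $D$ contains a critical
point $s$, since otherwise the level could be raised. By Assumption~\ref{as:f} there is only one. If
the closed set $Z=\{f\le f(a)\}\setminus\{a\}$ is nonempty, the \emph{Agmon distance} from $a$ to $Z$
is
\[
A(a)=\inf_{\text{curves from $a$ to $Z$}}\int\sqrt{2(f-f(a))_+}\,|dx| .
\]

\begin{theorem}\label{thm:escape}
The following hold for every $\theta>0$ and in every dimension.
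\begin{enumerate}
\item[(i)] (Height.) We have $h/(1+\theta L)\le V_\theta(a)<h$. Also $V_\theta(a)\le C_f/(1+\theta)$,
where $C_f$ depends only on $f$.
\item[(ii)] (Tunneling.) If $Z\ne\emptyset$, there is a critical point $c\ne a$ with $f(c)\le f(a)$
such that $V_\theta(a,c)\le A(a)/\sqrt\theta$.
\item[(iii)] (Width.) For every $r>0$ we have $V^r_\theta(a)\le Cr^2\theta^{-1}\log(2+\theta L)$,
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

By (i), ASGD leaves every well exponentially faster than the momentum equation, and the two exponents
agree only in the limit $\theta\to0$. By (ii) and Theorem~\ref{thm:law}, the escape time is at most
\[
\exp\Bigl(\frac{2A(a)+o(1)}{\hbar}\Bigr),\qquad
\hbar=2\eps\sqrt\theta=\frac{\sigma^2\eta^{3/2}}{(1-\mu)^{1/2}} .
\]
This is the reciprocal of the WKB tunneling probability for the operator $-\frac{\hbar^2}2\Delta+f$,
and $\hbar$ is exactly the squared noise coefficient in the SME of \cite{ALY}. A wall of height $h$ and
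thickness $w$ contributes at most $w\sqrt{2h}$ to $A(a)$, so thin walls are almost transparent to ASGD.
Appendix~B shows that the bound is sharp, up to an absolute constant, for steep parabolic walls. Part
(iii) says that a narrow well cannot hold ASGD for long unless it is exponentially steep.

\begin{proof}[Proof of (i)]
\emph{Lower bound.} Put
\[
\ell=\min(\theta,1/L),\qquad\beta=\theta\ell L,\qquad\alpha=\ell-\frac\theta{1+\theta L}>0 .
\]
Then $\beta+\ell-\theta=\ell^2L$, and
\begin{equation}\label{scalar}
\ell^4(L-\lambda)^2\le4\alpha\beta(1-\ell\lambda)\qquad\text{for }|\lambda|\le L.
\end{equation}
By convexity it suffices to check this at $\lambda=\pm L$. The case $\lambda=L$ is clear. At
$\lambda=-L$ it is an equality if $\theta L\le1$, and it reduces to $1+\theta L\le2\theta L$ otherwise.

Let $\Psi=f(X-\ell G)+\beta|G|^2/2$ and $q=\nabla f(X-\ell G)$. We have $\nabla f(X)=q+\ell MG$, where
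$M$ is an average of Hessians, so it is symmetric with $|M|\le L$. Along \eqref{control},
\[
\theta\dot\Psi=\theta\,q\cdot u-\ell|q|^2+\ell^2q\cdot(L-M)G-\beta\,G\cdot(1-\ell M)G .
\]
By Young's inequality and \eqref{scalar}, the last two terms add up to at most $\alpha|q|^2$. Hence
\[
\dot\Psi\le q\cdot u-\frac{|q|^2}{1+\theta L}\le(1+\theta L)\frac{|u|^2}4 .
\]
On a path from $a$ to $c\ne a$, the curve $X-\ell G$ also goes from $a$ to $c\notin D$. So $\Psi$
starts at $f(a)$ and has supremum at least $f(a)+h$. This gives $h\le(1+\theta L)I_\theta$.

\emph{Upper bounds.} Release the heavy ball at rest from points of $D$ tending to $s$. These
trajectories stay in $D$ and converge to $a$. Shift time so that $H=f(a)+h/2$ at $t=0$, and take a
subsequential limit. This gives a complete free trajectory $X$ in $\overline D$. It must go from $s$ to
$a$, and so $\|\dot X\|^2=h$. Its time reversal $\tilde X$ satisfies
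$\theta\ddot{\tilde X}+\dot{\tilde X}+\nabla f(\tilde X)=2\dot{\tilde X}$. By \eqref{key} and
Plancherel's theorem,
\begin{equation}\label{reverse}
V_\theta(a,s)\le I_\theta(\tilde X)=\|K\dot X\|^2=\|\dot X\|^2-\theta^2\|K\ddot X\|^2<h .
\end{equation}

Now let $c(t)=s$ for $t<0$ and $c(t)=a$ for $t\ge0$. In the variables $(X,\sqrt\theta\dot X)$, each
half of the trajectory lies in a compact set that is independent of $\theta$ and contains exactly one
equilibrium. Non-degeneracy gives $|X-c|^2\le C(|\nabla f(X)|^2+\theta|\dot X|^2)$ with $C$ independent
of $\theta$. An integration by parts gives
\[
\|\nabla f(X)\|^2=-\int\nabla f(X)\cdot(\theta\ddot X+\dot X)\,dt
=h+\theta\int\dot X\cdot\nabla^2f(X)\dot X\,dt\le(1+\theta L)h .
\]
Therefore
\[
\theta\|K\dot X\|=\|(1-K)X\|\le\|X-c\|+|s-a|\sqrt{\theta/2}\le C'\sqrt{1+\theta}.
\]
Thus $V_\theta(a)\le\min\{h,\,C'^2(1+\theta)/\theta^2\}\le C_f/(1+\theta)$.
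\end{proof}

\begin{proof}[Proof of (ii)]
For $\beta>0$, minimize
\[
\int_0^S\Bigl(\frac\theta2|\dot X|^2+(f(X)-f(a))_++\beta\Bigr)dt
\]
over $S>0$ and curves with $X(0)=a$ and $X(S)\in Z$. The term $\beta$ keeps $S$ bounded, so the direct
method gives a minimizer. It avoids $Z$ before time $S$, and $f\ge f(a)$ on the open set
$\R^d\setminus Z$. The Euler--Lagrange equation and the optimality of $S$ give
\[
\theta\ddot X=\nabla f(X),\qquad\frac\theta2|\dot X|^2=f(X)-f(a)+\beta\qquad\text{on }(0,S).
\]
With $v=\dot X\mathbf 1_{(0,S)}$, the minimum value is therefore $\theta\|v\|^2$. Optimizing the
parametrization of each curve shows that it also equals
$\sqrt\theta\,\inf\int\sqrt{2(f-f(a))_++2\beta}\,|dx|$. Hence $\|v\|^2\to A(a)/\sqrt\theta$ as
$\beta\to0$.

Extend $X$ by $a$ for $t<0$. For $t>S$, let it be the heavy ball released at rest from $X(S)$. This
last piece stays in $\{f\le f(a)\}$, in which $a$ is isolated, so it converges to a critical point
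$c\in Z$. In the sense of distributions,
\[
\theta\ddot X+\dot X+\nabla f(X)=2\theta\dot v+v-\theta v(0+)\delta_0+\theta v(S-)\delta_S .
\]
The operator $K(2\theta\partial_t+1)$ has the multiplier $(1+2i\theta\omega)/(1+i\theta\omega)$, of
modulus at most $2$. Since $|v(0+)|=|v(S-)|=\sqrt{2\beta/\theta}$, the image under $K$ of each point
mass has norm $\sqrt\beta$. By \eqref{key}, $I_\theta(X)\le(\|v\|+\sqrt\beta)^2$. Let $\beta\to0$ along
a sequence on which $c$ is constant.
\end{proof}

\begin{proof}[Proof of (iii)]
The idea is that the time-reversed heavy ball expands volume, while the cost of following it depends
only on the position. Take $a=0$, and increase $L$ if necessary so that $\theta L\ge1$. Put
$\omega=\sqrt{L/\theta}$ and $r_0=r/\sqrt{\theta L}$. Then $1/\theta\le\omega\le L$. In this proof $C$
denotes absolute constants.

For $|y|\le r_0$ and $|v|\le\omega r_0$, solve
\begin{equation}\label{anti}
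\theta\ddot X=\dot X-\nabla f(X),\qquad X(0)=y,\quad\dot X(0)=v .
\end{equation}
Suppose that all these solutions satisfy $|X|\le r$ on $[0,t+1/\omega]$. Then $|\nabla f(X)|\le Lr$
there, and variation of constants gives
\[
2r\ge|X(t+1/\omega)-X(t)|\ge|\dot X(t)|/\omega-er/2 .
\]
So $|\dot X(t)|\le4\omega r$. The flow of \eqref{anti} multiplies volume in $(X,\dot X)$ by
$e^{dt/\theta}$. It follows that $e^{dt/\theta}(\omega r_0^2)^d\le(4\omega r^2)^d$, that is,
$t\le\theta\log(4\theta L)$. Consequently some solution leaves the ball by time
$C\theta\log(2+\theta L)$.

Extend this solution by $0$ for $t\le-1/\omega$, and by cubic Hermite interpolation on
$[-1/\omega,0]$. The residual $R=\theta\ddot X-\dot X+\nabla f(X)$ is supported on that interval, and
$|R|\le C(\theta\omega^2+\omega+L)r_0\le CLr_0$. Hence
\[
\|KR\|\le\frac{\|R\|_{L^1}}{\sqrt{2\theta}}\le\frac{CLr_0}{\omega\sqrt\theta}=\frac{Cr}{\sqrt\theta}.
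\]
By \eqref{key}, the control is $u=2K\dot X+KR=\frac2\theta(1-K)X+KR$. Let $S=\inf\{t:|X(t)|>r\}$. Since
$1-K$ is a causal contraction,
\[
\|u\|_{L^2(-\infty,S)}\le\frac{2r}\theta\sqrt{S+1/\omega}+\frac{Cr}{\sqrt\theta}
\le Cr\sqrt{\frac{\log(2+\theta L)}\theta}.\qedhere
\]
\end{proof}

\section{Selection of minima}

By Theorem~\ref{thm:law}, the stationary distribution concentrates on the zeros of $U_\theta$. We now
compute $U_\theta$ at the two ends of the range of $\theta$.

\subsection{Weak staleness}

In this subsection we make the generic assumption that the two gradient lines descending from each
saddle of index one end at local minima. Regard each such saddle $s$ as an edge of weight $f(s)$
between these minima. By Morse theory, two minima lie in the same component of $\{f<E\}$ exactly when
they are joined by edges of weight less than $E$. In particular, the graph is connected. Let
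$\mathcal T$ be its minimum spanning tree. If an edge $s$ of $\mathcal T$ has the endpoint $a$, let
$\Gamma$ solve $\dot\Gamma=\nabla f(\Gamma)$ and go from $a$ to $s$, and put
\[
J(a,s)=\int_\R\bigl|\nabla^2f(\Gamma)\nabla f(\Gamma)\bigr|^2dt=\|\ddot\Gamma\|^2 .
\]

\begin{theorem}\label{thm:weak}
In every dimension, for each edge $s$ of $\mathcal T$ with endpoints $a$ and $b$,
\[
U_\theta(a)-U_\theta(b)=f(a)-f(b)+\theta^2\bigl(J(a,s)-J(b,s)\bigr)+o(\theta^2)
\qquad\text{as }\theta\to0 .
\]
\end{theorem}

Since $\mathcal T$ is spanning, this determines $U_\theta$ at all local minima up to $o(\theta^2)$.
Between two adjacent minima of equal loss, ASGD with any small $\theta>0$ prefers the one with the
smaller $J$, by an exponentially large factor. The relevant sharpness is thus an integral along the
whole slope up to the saddle. It is not a function of the Hessian at the minimum.

Fix the edge $s$ with endpoints $a,b$. The proof uses a compactness lemma.

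\begin{lemma}\label{lem:comp}
Let $X_n$ be paths from a critical point $c\ne s$ to $s$ with $\|\dot X_n-\nabla f(X_n)\|\to0$. Then
$c\in\{a,b\}$. After time shifts, a subsequence converges locally uniformly to the gradient line
$\Gamma$ from $c$ to $s$, and $\dot X_n\to\dot\Gamma$ in $L^2$.
\end{lemma}

\begin{proof}
Put $r_n=\dot X_n-\nabla f(X_n)$. Then $\|\dot X_n\|^2=f(s)-f(c)+\langle\dot X_n,r_n\rangle$, so
$\|\dot X_n\|^2\to f(s)-f(c)$. Also $\frac d{dt}f(X_n)\ge-|r_n|^2/4$. Let $0$ be the last time at which
$X_n$ is at a fixed small distance from $s$. A subsequence converges locally uniformly to a
non-constant solution of $\dot\Gamma=\nabla f(\Gamma)$ that stays near $s$ for $t\ge0$. So $\Gamma$ is
one of the two gradient lines into $s$, and it starts at some $c_0\in\{a,b\}$.

For very negative $t_0$ and large $n$, the point $X_n(t_0)$ is close to $c_0$, and
$f(X_n(t))\le f(X_n(t_0))+o(1)$ for all $t\le t_0$. This confines $X_n$ near the minimum $c_0$ for
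$t\le t_0$, so $c=c_0$. Finally, $\dot X_n\to\dot\Gamma$ weakly and the norms converge, so the
convergence is strong.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Removing $s$ from $\mathcal T$ splits the minima into classes $\cM_a\ni a$ and $\cM_b\ni b$. No edge
lighter than $s$ joins the two classes. Hence every curve from $\cM_a$ to $\cM_b$ reaches the height
$f(s)$.

\emph{Step 1: the free flow from $s$.} The equilibrium $(s,0)$ has a one-dimensional unstable
manifold. Its two branches leave $s$ in opposite directions along the eigenvector with negative
eigenvalue. Since $H$ decreases, one stays in the component of $\{f<f(s)\}$ containing $a$, and the
other stays in the different component containing $b$. On each branch $\|\dot X\|$ is bounded uniformly
in $\theta$, and $\ddot X=-K(\nabla^2f(X)\dot X)$ gives $\|\ddot X\|\le L\|\dot X\|$. The reversed
branches satisfy $\dot{\tilde X}-\nabla f(\tilde X)=\theta\ddot{\tilde X}$, so Lemma~\ref{lem:comp}
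applies to them as $\theta\to0$. For small $\theta$ the branches therefore end at $a$ and $b$, and
$V_\theta(s,a)=V_\theta(s,b)=0$.

\emph{Step 2: the cost of reaching $s$.} With $\Delta=f(s)-f(a)$, we claim that
\begin{equation}\label{expand}
V_\theta(a,s)=\Delta-\theta^2J(a,s)+o(\theta^2).
\end{equation}
As in \eqref{reverse}, the reversed branch from $a$ has action
$\Delta-\theta^2\|K\ddot{\tilde X}\|^2$. The functions $K\ddot{\tilde X}$ are bounded in $L^2$. By
Lemma~\ref{lem:comp} they converge weakly to $\ddot\Gamma$, after shifts and along subsequences. Weak
lower semicontinuity gives the upper bound in \eqref{expand}.

For the lower bound, take any path from $a$ to $s$ and put
\[
e=\nabla f(X)-G=\theta K\bigl(\nabla^2f(X)\dot X\bigr),\qquad
w=u-2\nabla f(X)=\dot X-\nabla f(X)-e .
\]
Since $\langle e,G\rangle=\theta\langle\dot G,G\rangle=0$, expanding the square gives
\begin{equation}\label{identity}
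I_\theta(X)=\tfrac14\|w\|^2+\langle\dot X-e,\nabla f(X)\rangle=\Delta+\tfrac14\|w\|^2-\|e\|^2 .
\end{equation}
Choose paths with $I_\theta\le V_\theta(a,s)+\theta^3$, which is at most $\Delta$ for small $\theta$.
By \eqref{identity}, $\|w\|\le2\|e\|\le2\theta L\|\dot X\|$. Hence
$\|\dot X-\nabla f(X)\|\le3\theta L\|\dot X\|$ and
$\Delta=\langle\dot X,\nabla f(X)\rangle\ge(1-3\theta L)\|\dot X\|^2$. So Lemma~\ref{lem:comp} applies,
and it yields $\|\nabla^2f(X)\dot X\|^2\to J(a,s)$. Since \eqref{identity} gives
$I_\theta\ge\Delta-\theta^2\|\nabla^2f(X)\dot X\|^2$, the claim follows.

\emph{Step 3: the leading order.} Define $I_0$ and $V_0$ by taking $K$ to be the identity in the first
expression of \eqref{key}. For paths between critical points, $\|\dot X\|^2\le4I_0+C$ and
$|\sqrt{I_\theta}-\sqrt{I_0}|\le\theta L\|\dot X\|/2$. Hence $V_\theta\to V_0$. Time reversal gives
$f(c)+V_0(c,c')=f(c')+V_0(c',c)$. By \eqref{sym}, $U_\theta\to f-\min f$ on $\cC$.

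\emph{Step 4: the flux passes through $s$.} We show that for small $\theta$,
\begin{equation}\label{gate}
U_\theta(s)=U_\theta(a)+V_\theta(a,s).
\end{equation}
The same identity for $b$, together with \eqref{expand}, then proves the theorem.

Let $\Omega_a,\Omega_b\subset\R^{2d}$ be the closures of the basins of $\cM_a$ and $\cM_b$ under the
free flow. They are invariant. They cover $\R^{2d}$, because the stable manifolds of the other
equilibria have measure zero. Let $\cS=\{c:(c,0)\notin\Omega_b\}$. Then $a\in\cS$, while
$b,s\notin\cS$ by Step~1. Since $V_\theta(s,a)=0$, \eqref{flux} provides $c\in\cS$ and $c'\notin\cS$
with $U_\theta(c)+V_\theta(c,c')\le U_\theta(s)$. By Lemma~\ref{lem:glue}(a), $c'$ reaches $\cM_b$ at
zero cost, so we may take $c'\in\cM_b$.

Every path from $c$ to $c'$ first enters $\Omega_b$ at a point of $\Omega_a\cap\Omega_b$. If the
control is switched off there, the trajectory converges to an equilibrium in $\Omega_a\cap\Omega_b$. As
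$\cC$ is finite, one such equilibrium $(c'',0)$ satisfies
\begin{equation}\label{gate2}
U_\theta(c)+V_\theta(c,c'')\le U_\theta(s).
\end{equation}
Free trajectories from points arbitrarily close to $(c'',0)$ reach both classes without gaining energy.
So $c''$ is not a minimum, and $f(c'')\ge f(s)$.

Suppose that the pair $(c,c'')$ occurs for arbitrarily small $\theta$. By Step~3 and \eqref{gate2},
\[
f(c'')+V_0(c'',c)=f(c)+V_0(c,c'')\le f(s).
\]
Thus $c''=s$ and $V_0(s,c)=0$. Lemma~\ref{lem:comp}, applied to reversed minimizing paths, gives
$c\in\{a,b\}$. Since $c\in\cS$, we have $c=a$. Now \eqref{gate2} and \eqref{lip} give \eqref{gate}.
\end{proof}

\subsection{Strong staleness}

Let $d=1$, and let $E_*$ be the largest critical value. For $c\in\cC$ and $E>f(c)$, let $D_c(E)$ be the
component of $\{f<E\}$ containing $c$. Define
\[
\Lambda_c(E)=\frac{\int_{D_c(E)}f''\sqrt{E-f}\,dx}{\int_{D_c(E)}\sqrt{E-f}\,dx},
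\qquad W(c)=\int_{f(c)}^{E_*}\frac{dE}{\Lambda_c(E)} .
\]
The numerator equals $\frac12\int_{D_c(E)}f'^2(E-f)^{-1/2}dx>0$, and $\Lambda_c(E)\to f''(c)$ when the
interval shrinks to a minimum $c$. So $1/\Lambda_c$ is positive and bounded on $(f(c),E_*]$.

\begin{theorem}\label{thm:strong}
Let $d=1$. For $c,c'\in\cC$, let $m$ be the highest critical point in the closed interval between
them. Then
\[
\lim_{\theta\to\infty}\theta V_\theta(c,c')=W(c)-W(m),\qquad
\lim_{\theta\to\infty}\theta U_\theta(c)=\max_\cC W-W(c).
\]
\end{theorem}

To leading order in the exponent, the weight of a minimum $a$ is therefore proportional to
\[
\exp\Bigl(\frac{2(1-\mu)W(a)}{\eta^2\sigma^2}\Bigr),
\]
in place of the Gibbs weight $\exp(-2f(a)/\eta\sigma^2)$. A parabolic well of half-width $r$
contributes $r^2/2$ to $W$, whatever its depth.

\begin{proof}
The second limit follows from the first by \eqref{sym} with $\Phi=-W$. Put $\gamma=\theta^{-1/2}$ and
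$p=-\sqrt\theta\,G$. Divide time by $\sqrt\theta$ and multiply $u$ by $\sqrt\theta$. Then
\eqref{control} becomes
\[
\dot x=p+u,\qquad\dot p=-f'(x)-\gamma p,\qquad\theta I_\theta=\frac1{4\gamma}\int u^2dt .
\]
We call $\theta I_\theta$ the cost. The energy $H=f+p^2/2$ satisfies $\dot H=f'u-\gamma p^2$.

\emph{Step 1: regular levels.} Let $[E_1,E_2]\subset(f(c),E_*)$ contain no critical value. The periodic
orbits of the Hamiltonian $H$ over the intervals $D_c(E)$, $E\in[E_1,E_2]$, fill an annulus. We claim
that the least cost of crossing it outward tends to $\int_{E_1}^{E_2}dE/\Lambda_c$, uniformly in the
starting point on the inner orbit.

Let $\langle q\rangle$ denote the time average of $q$ over an orbit. We have
$\oint f'^2dt=-\oint f'\,dp=\oint f''p\,dx$ and $\oint p^2dt=\oint p\,dx$. So with
$\phi=1/\Lambda_c(H)$,
\[
\phi\,\langle f'^2\rangle=\langle p^2\rangle .
\]
For any smooth $q$, integration along the orbits gives a smooth $\psi$ with
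$p\psi_x-f'\psi_p=\langle q\rangle-q$ on a slightly larger annulus. Along a controlled trajectory,
\begin{equation}\label{corr}
\dot\psi=\langle q\rangle-q+\psi_xu-\gamma p\psi_p .
\end{equation}
Let $F$ be a primitive of $1/\Lambda_c$. For $0<\beta<1$ take $q=\beta^2\phi^2f'^2-\beta\phi p^2$. Its
average $-\beta(1-\beta)\phi\langle p^2\rangle$ is negative. For an arbitrary control, Young's
inequality gives
\begin{align*}
\frac d{dt}\bigl(\beta F(H)+\gamma\psi\bigr)
&=(\beta\phi f'+\gamma\psi_x)u-\gamma\beta\phi p^2+\gamma(\langle q\rangle-q)+O(\gamma^2)\\
&\le\frac{u^2}{4\gamma}+\gamma\langle q\rangle+O(\gamma^2)\le\frac{u^2}{4\gamma}
\end{align*}
for small $\gamma$. A crossing thus costs at least $\beta(F(E_2)-F(E_1))-O(\gamma)$, and $\beta$ can be
taken close to $1$.

Conversely, use the feedback $u=2\gamma\phi f'$. The cost grows at the rate $\gamma\phi^2f'^2$, and
$F(H)$ changes at the rate $\gamma(2\phi^2f'^2-\phi p^2)$. Both rates have the average
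$\gamma\phi\langle p^2\rangle>0$. By \eqref{corr}, each differs from this average by $O(\gamma^2)$ plus
the derivative of a function of size $O(\gamma)$. So the trajectory stays in the larger annulus and
reaches the level $E_2$ in time $O(1/\gamma)$, at cost $F(E_2)-F(E_1)+O(\gamma)$. This proves the
claim.

For regular $E\in(f(c),f(m))$, the orbit over $D_c(E)$ separates $(c,0)$ from $(c',0)$. Disjoint annuli
are crossed during disjoint time intervals. Hence $\liminf\theta V_\theta(c,c')\ge W(c)-W(m)$.

\emph{Step 2: critical levels.} Let $N_\delta(c)$ be the component of $\{|H-f(c)|\le\delta\}$ containing
$(c,0)$. For small $\delta$ it contains no other equilibrium, so $|x-c|\le C_0(|f'|+|p|)$ on it. Under
the feedback $u=\gamma\lambda f'$, with $\gamma$ small and $\gamma\lambda\le1$,
\[
\frac d{dt}\bigl((x-c)p\bigr)=p^2+\gamma\lambda f'p-(x-c)(f'+\gamma p)\ge\frac{p^2}2-C_1f'^2 ,
\]
where $C_1$ does not depend on $\lambda$, $\gamma$ or $\delta$. Choose $\lambda=4C_1+1$. Then
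\[
\tilde H=H+4\gamma(x-c)p\qquad\text{satisfies}\qquad\frac d{dt}\tilde H\ge\gamma(f'^2+p^2).
\]
So the feedback costs $O(\delta+\gamma)$ in total while the trajectory remains in $N_\delta(c)$. If
$\gamma\ll\delta$ and initially $H\ge f(c)-\delta/2$, the trajectory either converges to $(c,0)$ or
reaches the level $f(c)+\delta$. We draw two conclusions.

\emph{Departure.} Start at $(c,p_0)$ with $p_0\ne0$ arbitrarily small. Then $\tilde H>f(c)$, so the
level $f(c)+\delta$ is reached, at cost $O(\delta+\gamma)$.

\emph{Arrival.} Let $c$ be a local maximum, and start in $N_\delta(c)$ with
$f(c)-\delta/2\le H<f(c)$. We claim that a control of cost $O(\delta+\gamma)$ makes the trajectory
converge to $(c,0)$. If the feedback does not do so, it reaches the level $f(c)+\delta$ at some time
$t_1$. For $t\in[0,t_1]$, consider the trajectory that uses the feedback until time $t$ and is free
afterwards.

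Let $O_1$ be the set of $t$ for which this trajectory meets the line $x=c$ in finite time. On that line
$\dot x=p\ne0$, since the equilibrium cannot be reached in finite time. So $O_1$ is open. It contains
$t_1$ for small $\gamma$, because the periodic orbit at the level $f(c)+\delta$ crosses the line.

Let $O_2$ be the set of $t$ for which the trajectory never meets the line and converges to an
equilibrium other than $(c,0)$. Such an equilibrium is enclosed by that periodic orbit, so it has
$H<f(c)$. Once a free trajectory has $H<f(c)$, it can neither meet the line nor converge to $(c,0)$.
Hence $O_2$ is open and contains $0$. Since $[0,t_1]$ is connected, some $t$ lies in neither set. Its
trajectory converges to $(c,0)$.

\emph{Step 3: the upper bound.} Let $c$ be a critical point other than the highest one, and let $E$ be
the largest level for which $D_c(E)$ contains no critical point higher than $c$. One endpoint of
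$D_c(E)$ is then a local maximum $s$, which we call the parent of $c$. The point $m$ is reached from
both $c$ and $c'$ by passing to parents. By the triangle inequality, it suffices to prove
\[
\limsup\theta V_\theta(c,s)\le W(c)-W(s),\qquad\lim\theta V_\theta(s,c)=0 .
\]
For the first bound, depart from $c$, cross the annulus from $f(c)+\delta$ to $f(s)-\delta/2$ by
Step~1, and arrive at $s$. By Lemma~\ref{lem:glue}(a), this gives
$\theta V_\theta(c,s)\le W(c)-W(s)+O(\delta)+o(1)$ as $\gamma\to0$.

For the second, start at rest at a point of $D_c(f(s))$ arbitrarily close to $s$, and follow the free
flow. Either it converges to $(c,0)$, or $c$ is a maximum and $H$ drops below $f(c)$ inside
$N_\delta(c)$. In the latter case use the arrival control. So $\theta V_\theta(s,c)=O(\delta+\gamma)$.
In both bounds, let $\gamma\to0$ and then $\delta\to0$.
\end{proof}

The Gibbs measure of a loss concentrates on its global minima, in whatever coordinates the loss is
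written. For ASGD, the critical values place no restriction on which minimum is selected.

\begin{corollary}
Let $d=1$ and $\theta>0$, and let $a$ be any local minimum of $f$. There is a diffeomorphism $\chi$ of
$\R$, affine near $\pm\infty$, such that the stationary distributions of ASGD for $f\circ\chi$
concentrate at $\chi^{-1}(a)$ in the limit \eqref{limit}. In every dimension and for every $\theta>0$,
there are losses on which ASGD concentrates at the highest of any given number of local minima.
\end{corollary}

\begin{proof}
Stretch a small interval around $a$ by a factor $\lambda$, using a diffeomorphism that is a translation
on each side of a slightly larger interval inside the well of $a$. This divides $\Lambda_a(E)$ by
$\lambda^2$ for $E$ near $f(a)$. Let $b\ne a$ be a minimum and let $m$ be the highest point between $a$
and $b$. Then $W(b)-W(m)$ is unchanged, while $W(a)-W(m)\to\infty$ as $\lambda\to\infty$. So for large
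$\lambda$ the point $a$ is the unique maximizer of $W$. By Theorem~\ref{thm:strong}, it is the unique
zero of $U_{\theta'}$ for some large $\theta'$.

Rescaling space by $\kappa$ and time by $\kappa^2$ in \eqref{control} shows that $V_\theta$ for the
loss $f(\kappa\,\cdot)$ equals $V_{\kappa^2\theta}$ for the loss $f$. Apply this to the stretched loss
with $\kappa^2=\theta'/\theta$, and use Theorem~\ref{thm:law}. For $d>1$, add
$\sum_{i\ge2}\sqrt{1+x_i^2}$ to the loss. The action is then a sum over coordinates, so $V_\theta$ does
not change.
\end{proof}

\section{Conclusion}

ASGD and momentum SGD have the same deterministic limit, but their rare fluctuations differ. Staleness
makes rapidly varying perturbations cheap. As a result it lowers every barrier, lets the iterates pass
through thin walls at the cost of quantum tunneling, and moves the stationary distribution toward wide
wells. Three questions remain open here. The first is the limit of $\theta U_\theta$ as
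$\theta\to\infty$ for $d\ge2$, which should depend on the Hamiltonian dynamics on the energy surfaces.
The second is whether the logarithm in Theorem~\ref{thm:escape}(iii) is needed. The third is the exact
exponent at a fixed $\sigma$, where the randomness of the staleness contributes to the action.

\begin{thebibliography}{99}

\bibitem{ALY} J.~An, J.~Lu, and L.~Ying.
Stochastic modified equations for the asynchronous stochastic gradient descent. arXiv:1805.08244, 2018.

\bibitem{AIMM} W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos.
What is the long-run distribution of stochastic gradient descent? A large deviations analysis.
arXiv:2406.09241, 2024.

\bibitem{BM} A.J.~Bray and A.J.~McKane.
Instanton calculation of the escape rate for activation over a potential barrier driven by colored
noise. {\em Phys. Rev. Lett.}, 62:493--496, 1989.

\bibitem{DZ} A.~Dembo and O.~Zeitouni.
{\em Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.

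\bibitem{DS} M.I.~Dykman and I.B.~Schwartz.
Large rare fluctuations in systems with delayed dissipation. arXiv:1204.6519, 2012.

\bibitem{FW} M.I.~Freidlin and A.D.~Wentzell.
{\em Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.

\bibitem{GSHS} N.~Giladi, M.~Shpigel Nacson, E.~Hoffer, and D.~Soudry.
At stability's edge: How to adjust hyperparameters to preserve minima selection in asynchronous
training of neural networks? arXiv:1909.12340, 2019.

\bibitem{Kr} H.A.~Kramers.
Brownian motion in a field of force and the diffusion model of chemical reactions.
{\em Physica}, 7:284--304, 1940.

\bibitem{KCA} V.~Kungurtsev, B.~Chatterjee, and D.~Alistarh.
Stochastic gradient Langevin with delayed gradients. arXiv:2006.07362, 2020.

\bibitem{LTE} Q.~Li, C.~Tai, and W.~E.
Stochastic modified equations and adaptive stochastic gradient algorithms.
In {\em International Conference on Machine Learning}, pages 2101--2110, 2017.

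\bibitem{Lip} D.~Lipshutz.
Exit time asymptotics for small noise stochastic delay differential equations.
{\em Discrete Contin. Dyn. Syst.}, 38, 2018.

\bibitem{LSL} Y.~Liu, W.J.~Su, and T.~Li.
On quantum speedups for nonconvex optimization via quantum tunneling walks.
{\em Quantum}, 7:1030, 2023.

\bibitem{MZHR} I.~Mitliagkas, C.~Zhang, S.~Hadjis, and C.~R\'e.
Asynchrony begets momentum, with an application to deep learning.
In {\em 54th Annual Allerton Conference}, pages 997--1004, 2016.

\bibitem{Mog} A.A.~Mogulskii.
Large deviations for trajectories of multi-dimensional random walks.
{\em Theory Probab. Appl.}, 21:300--315, 1976.

\bibitem{MZLU} T.~Mori, L.~Ziyin, K.~Liu, and M.~Ueda.
Power-law escape rate of SGD. arXiv:2105.09557, 2021.

\bibitem{SBCD} I.B.~Schwartz, L.~Billings, T.W.~Carr, and M.I.~Dykman.
Noise induced switching and extinction in systems with delay. arXiv:1207.7278, 2012.

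\bibitem{Shen} J.~Shen, D.~Herman, G.~Ozgul, A.~Seshadri, J.L.~Kim, S.H.~Sureshbabu, S.~Chakrabarti,
and N.~Kumar. From quantum tunneling to classical optimization through instantons.
arXiv:2610.06797, 2026.

\bibitem{Simon} B.~Simon.
Semiclassical analysis of low lying eigenvalues, II. Tunneling.
{\em Ann. of Math.}, 120:89--118, 1984.

\bibitem{SSG} U.~\c{S}im\c{s}ekli, L.~Sagun, and M.~G\"urb\"uzbalaban.
A tail-index analysis of stochastic gradient noise in deep neural networks.
In {\em International Conference on Machine Learning}, 2019.

\bibitem{YCP} S.~Yu, W.~Chen, and H.V.~Poor.
Distributed stochastic gradient descent with staleness: A stochastic delay differential equation based
framework. arXiv:2406.11159, 2024.

\end{thebibliography}

\section*{Appendix A: proofs of Lemmas \ref{lem:glue} and \ref{lem:ldp}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

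\begin{proof}[Proof of Lemma~\ref{lem:glue}]
A trajectory of \eqref{control} is determined by the curve $X$ and the initial value of $G$. Since $K$
is a contraction, two trajectories on an interval starting at $t_0$ satisfy
\begin{equation}\label{stab}
\|u_1-u_2\|\le\|\dot X_1-\dot X_2\|+L\|X_1-X_2\|+\sqrt{\theta/2}\,|G_1(t_0)-G_2(t_0)|,
\end{equation}
with norms taken on that interval.

For (a), extend the given curve at both ends, first by linear interpolation to $c$ and $c'$ in unit time
and then by constants. The value of $G$ at the original starting time changes by $O(\rho)$. By
\eqref{stab}, the control on the original interval changes by $O(\rho)$ in $L^2$. The control on the
added pieces has norm $O(\rho)$, by comparison with the constant trajectories.

For (b), note that the action is continuous under $H^1$ perturbations of a path. So there is a nearly
optimal path that is constant outside a bounded interval. From a point of $\overline B_c$, move linearly
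to $c$ in unit time, follow this path, and wait at $c'$ until $|G|<\rho$. By \eqref{stab}, the norm of
the control exceeds that of the path by at most $O(\rho)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ldp}]
We use Mogulskii's moderate deviation theorem \cite{Mog}. Let $\xi_j$ be as in
Assumption~\ref{as:noise}, and let $b_n/n\to0$ and $b_n^2/n\to\infty$. Then the linear interpolation of
$t\mapsto b_n^{-1}\sum_{j<nt}\xi_j$ satisfies a large deviation principle in $C([0,T])$ with speed
$b_n^2/n$ and rate $\frac12\int|\dot w|^2$.

Take $n=1/\eta$ and $b_n=1/(\eta\sigma)$, so that $b_n/n=1/\sigma$ and $b_n^2/n=1/(2\eps)$. The
interpolation $w$ of $w(k\eta)=-\eta\sigma\sum_{j<k}\xi_j$ then satisfies the principle with speed
$1/\eps$ and rate $\frac14\int|\dot w|^2$.

Let $\hat z$ solve \eqref{control} with $u=\dot w$ and initial value $z_0$. It is a Lipschitz function
of $(z_0,w)$ in the uniform norm. Comparing the sums in \eqref{xg} with integrals and using Gronwall's
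inequality, we get
\[
\sup_{t\le T}|z(t)-\hat z(t)|\le C_T\Bigl(\eta+\max_{k\le T/\eta+1}\eta\Bigl|\sum_{j<k}\zeta_j\Bigr|
+\max_{k\le T/\eta}\eta\sigma|\xi_k|\Bigr).
\]
By the maximal Azuma inequality, the first maximum exceeds $\delta$ with probability at most
$2d\exp(-\kappa\delta^2\sigma^2/\eps)$ for some $\kappa>0$. By a union bound, the second exceeds
$\delta$ with probability at most $C(\sigma^2/\eps)\exp(-\kappa\delta\sigma/\eps)$. Since
$\sigma\to\infty$, both are superexponentially small at speed $1/\eps$. The contraction principle and
exponential equivalence \cite[Theorems 4.2.1 and 4.2.13]{DZ} complete the proof.
\end{proof}

\section*{Appendix B: sharpness of the tunneling bound}

Consider the control problem \eqref{control} for a parabolic wall next to a flat floor,
$f(x)=\kappa x_+^2/2$ on $\R$, with $\kappa\theta\ge4$. The point $x=w>0$ has height $h=\kappa w^2/2$
and Agmon distance $A=h/\sqrt\kappa$ from the floor. We show that the least action $I$ needed to reach
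it from rest on the floor satisfies
\[
\frac{A}{25\sqrt\theta}\le I\le\frac A{\sqrt\theta}.
\]
Thus $I$ is of order $h/\sqrt{\kappa\theta}$. For a steep wall this is far from both $h$ and
$h/(1+\kappa\theta)$, and it is the tunneling bound that gives the correct order.

The upper bound follows from \eqref{key} with the instanton $X=we^{t\sqrt{\kappa/\theta}}$, $t\le0$, as
in the proof of Theorem~\ref{thm:escape}(ii). For the lower bound, rescale time and $f$ so that
$\theta=1$ and $\kappa\ge4$. Put $R=\sqrt{2f+G^2}$ and $\Psi=R^2-RG/2$. Then $R\dot R=f'u-G^2$, and
where $R>0$,
\[
\dot\Psi=\Bigl(2-\frac G{2R}\Bigr)(f'u-G^2)-\frac{Rf'}2+\frac{RG}2 .
\]
We have $|G|\le R$ and $f'/\sqrt\kappa\le R\le|G|+f'/\sqrt\kappa$. Hence $RG\le G^2+Rf'/2$, and
\[
\dot\Psi\le\frac52f'|u|-\frac{f'^2}{4\sqrt\kappa}\le25\sqrt\kappa\,\frac{u^2}4 .
\]
On $\{R=0\}$ we have $\dot\Psi=0$ almost everywhere. Initially $\Psi=0$, and $\Psi\ge R^2/2\ge h$ at
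$x=w$. Therefore $I\ge h/(25\sqrt\kappa)=A/25$.

\end{document}
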